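# Finding $k$ Counterfeit Coins Takes $\Theta(\log k)$ Quantum Weighings: Learning Hidden Supports from Symmetric Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the counterfeit coin problem, $k$ of $N>2k$ coins are false, and a balance reports only whether its pans are level. Iwama, Nishimura, Raymond and Teruyama found the false coins with $O(k^{1/4})$ quantum weighings in 2010, and conjectured that this is optimal. We disprove the conjecture and determine the complexity: it is $\Theta(\log k)$ for every $N>2k$. The same method determines, within a factor $O(\log k)$, the quantum query complexity of finding the support of any given symmetric $k$-junta. For the $t$-threshold and exact-$t$ functions with $t\le k/2$, which Belovs left open, it gives the tight bounds $\Theta(\sqrt{k/t}+\log k)$ and $\Theta(\sqrt{k/t}+t^{1/4})$. The proofs evaluate Gram matrices indexed by hidden supports through coefficient extraction.

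## 1 Introduction

Many learning problems hide a $k$-subset $A$ of a large set and reveal it through tests that count elements of $A$. Examples include parity learning, group testing, coin weighing and learning a majority of unknown variables. Classically, $\Omega(\log\binom nk)$ one-bit tests are necessary. The quantum cost depends sharply on the test: it is $1$ for parity [BV97], $\Theta(\log k)$ for majority [KNW26], and $\Theta(\sqrt k)$ for OR [Bel15].

For the beam balance, Iwama et al. [INRT10] gave an $O(k^{1/4})$ algorithm. They conjectured that it is optimal and proved this for restricted classes of algorithms. Belovs [Bel15] then showed that the closely related exact-half test does cost $\Theta(k^{1/4})$, and noted that no general lower bound was known for the balance.

Chen, Shi, Song and Zhang [CSSZ25] study a hidden majority under gradient queries. They measure what a learner can see by a Gram matrix indexed by supports and by a variance over a random support, and they evaluate averages over supports as coefficients of generating functions. Their hidden-support setting suggests a different question:

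> *How many quantum tests are needed to find a hidden support, when the test is a balance or an arbitrary symmetric function?*

Our first result is that the balance needs $\Theta(\log k)$ tests (Theorem 4.1), exponentially fewer than conjectured. Our second result covers every symmetric function, up to a logarithmic factor, in terms of its local variances (Theorem 4.2). Both concern query complexity. The algorithms come from the adversary bound, and we make no claim about their gate complexity.

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the problems and the Gram matrices. Section 4 states the theorems and the lemmas behind them. Section 5 compares techniques, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Works

**Quantum Coin Weighing.** A spring scale reveals all false coins in one quantum weighing [TS98]. For the balance, $O(k^{1/4})$ is the best earlier bound we know. The matching lower bounds of [INRT10] restrict the pan sizes, or require the chosen coins to be split between the pans at random. Our weighings obey neither restriction.

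**Learning Symmetric Juntas.** This problem was proposed by Ambainis and Montanaro [AM14]. Belovs [Bel15] reduced it to an optimization over $k+1$ real numbers. He solved that problem for OR and exact-half, proved $O(k^{1/4})$ for majority, and asked about exact-$t$ and $t$-threshold. Krivcenko, Nguyen and de Wolf [KNW26] recently proved $\Theta(\log k)$ for majority. The cases $t=1$ and $t\approx k/2$ of our threshold bound, and $t\approx k/2$ of our exact-$t$ bound, are therefore due to these authors.

**Tools.** The matrices $D(p)$ below are those of [Bel15, Theorem 4]. Integrating over $p$ extends the group testing argument of that paper. Enlarging a superposition of known subsets in stages appears in [AM14]. Our logarithmic lower bound uses the bucketing argument of Peres [Per04]. The variance and coefficient calculations in [CSSZ25] follow [Sha18, KS25].

## 3 Preliminary

Section 3.1 defines the two problems, Section 3.2 recalls the adversary bound, and Section 3.3 computes the Gram matrices.

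**Notations.** Throughout, $k\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $b^m_x(p)=\binom mxp^x(1-p)^{m-x}$ and $b_x=b_x^k$. The variables $p\in[0,1]$ and $\theta\in[0,\pi]$ are linked by $p=\sin^2(\theta/2)$. The coefficient of $t^i$ in $f$ is $\mathsf{Coeff}_i[f]$.

### 3.1 The Two Problems

**Definition 3.1 (Counterfeit Coins).** A set $A\subset[N]$ of known size $k<N/2$ is hidden. A weighing takes disjoint $S,T\subset[N]$ with $|S|=|T|$ and reports whether $|S\cap A|=|T\cap A|$. Let $Q(k,N)$ be the quantum query complexity of finding $A$ with error at most $1/3$.

**Definition 3.2 (Symmetric Juntas).** Fix a nonconstant $h:\{0,\dots,k\}\to\{0,1\}$. A $k$-set $A\subset[n]$ is hidden, and a query $S\subseteq[n]$ returns $h(|S\cap A|)$. Let $Q_n(h)$ be the quantum query complexity of finding $A$ with error at most $1/3$.

**Definition 3.3 (Variance Profile).** For $0\le x\le k$ and $j\in[k]$, put
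$$w(x)=1+\min\{x,k-x\},\qquad s_j(x)=\sqrt{w(x)/j}.$$
The *window* at $x$ is $I_j(x)=\{0\le y\le k:|y-x|\le\lceil s_j(x)\rceil\}$. Let $v_j(x)$ be the variance of $h$ at a uniform point of this window, and define
$$\gamma_j=\max_x\ \min\{1,s_j(x)\}\sqrt{v_j(x)}\ \in(0,1/2].$$

### 3.2 The Adversary Bound

An adversary matrix $\Gamma$ is a real symmetric matrix indexed by inputs, possibly with repetitions, that vanishes on pairs with the same output. Let $\Delta_S$ be the $0/1$ matrix of the pairs that query $S$ distinguishes. Call $\Gamma$ *feasible* if $\|\Gamma\circ\Delta_S\|\le1$ for every query, where $\circ$ is the entrywise product.

**Fact 3.4 ([HLŠ07, LMR+11]).** Bounded-error quantum query complexity equals, up to constant factors, the largest norm of a feasible matrix.

For the upper bounds, fix a feasible $\Gamma$ indexed by $k$-sets and put $\Lambda=\|\Gamma\|$. After a change of sign, $\Gamma\xi=\Lambda\xi$ for a real unit vector $\xi$. Define
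$$\mathcal L(K)=\sum_{A,B}\Gamma_{AB}\,\xi_A\xi_B\,K(A,B),\qquad K_j(A,B)=\frac{\binom{|A\cap B|}j}{\binom kj},\qquad d_j=\mathcal L(K_j).$$
The matrix $K_j$ is the Gram matrix of the uniform superpositions over $j$-subsets of the support. We call $j$ the *level*. Since $d_0=\Lambda$ and $d_k=0$, it suffices to bound how much $d$ changes between levels.

**Lemma 3.5 (Gram Bound).** Suppose that:

- $u_A,v_A\in\mathbb C^\Omega$ have norm at most $1$, and $\Omega$ is split into good and bad labels;
- each good $\omega$ has a query that distinguishes $A$ from $B$ whenever $u_A(\omega)v_B(\omega)\ne0$;
- the restrictions of $u_A$ and $v_A$ to bad labels have squared norms at most $\beta$ and $\beta'$, respectively.

Then $|\mathcal L(\langle u_A,v_B\rangle)|\le1+\Lambda\sqrt{\beta\beta'}$. Also, $|d_j|\le\Lambda$ for every $j$.

### 3.3 Gram Matrices and the Coefficient Operator

Let $V_m$ be the symmetric subspace of $(\mathbb C^2)^{\otimes m}$, with orthonormal basis $|0\rangle,\dots,|m\rangle$ indexed by Hamming weight. The group $SU(2)$ acts on it irreducibly. Let $U_\theta$ be the action of the real rotation taking the qubit $|0\rangle$ to $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. For a real sequence $\zeta_0,\dots,\zeta_m$, put
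$$\Pi_j(p)=U_\theta|j\rangle\langle j|U_\theta^*,\qquad D(p)=\sum_{j=0}^m\zeta_j\Pi_j(p).$$

**Definition 3.6 (Test Vectors).** Fix $0\le c<k$, $m=k-c$, $q\in[0,1)$ and $0\le x\le m$. Given $A$, draw disjoint sets $(C,G,S)$ as follows.

- $C$ is a uniform $c$-subset of $A$.
- $S$ receives a uniform $x$-subset of $A\setminus C$.
- Each element outside $A$ independently joins $G$ with probability $q$, or $S$ with probability $(1-q)p$.

Let $\psi_A^x(C,G,S)$ be the square root of the probability of $(C,G,S)$.

For coins, $C$ will be a stock of false coins and $G$ a stock of genuine ones. For fixed $A$, the vectors $\psi^x_A$ are orthonormal.

**Lemma 3.7 (Coefficient Formula).** Define
$$d_i^{(q)}=\sum_l d_l\,\mathsf{Coeff}_l\big[t^i(1-q+qt)^{k-i}\big]=\mathbb E\,d_{i+\mathrm{Bin}(k-i,q)}.$$
With $\zeta_j=d^{(q)}_{c+j}$, we have $\mathcal L(\langle\psi_A^x,\psi_B^y\rangle)=D(p)_{xy}$.

## 4 Complexity of Finding the Support

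Section 4.1 states the results. Section 4.2 gives the identities shared by both upper bounds, and Sections 4.3 and 4.4 apply them. Section 4.5 contains the lower bounds.

### 4.1 Main Theorems

**Theorem 4.1 (Main Result I, Counterfeit Coins).** For all $k\ge2$ and $N>2k$,
$$Q(k,N)=\Theta(\log k).$$
The upper bound can be achieved with no error.

**Theorem 4.2 (Main Result II, Symmetric Juntas).** For every nonconstant $h$ and every $n\ge4k^2$,
$$\max_{j\in[k]}\frac1{\gamma_j}\ \lesssim\ Q_n(h)\ \lesssim\sum_{i=0}^{\lfloor\log_4k\rfloor}\frac1{\gamma_{4^i}}.$$
The upper bound holds for all $n\ge k$.

**Corollary 4.3.** Let $n\ge4k^2$ and $1\le t\le\lceil k/2\rceil$.

- Part 1. If $h(x)=\mathbf 1[x\ge t]$, then $Q_n(h)=\Theta(\sqrt{k/t}+\log k)$.
- Part 2. If $h(x)=\mathbf 1[x=t]$, then $Q_n(h)=\Theta(\sqrt{k/t}+t^{1/4})$.
- Part 3. Every nonconstant $h$ has $Q_n(h)=O(\sqrt k)$, so OR is the hardest case.

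Larger $t$ follow by complementing the queries. No formula in the orders of magnitude of the $\gamma_j$ can close the logarithmic gap in Theorem 4.2. Indeed, parity and majority both have $\gamma_j\asymp1$ for all $j$, and they attain its two ends.

### 4.2 Moving Between Levels

For $1\le L\le m$, let $P_L$ project onto the weights below $L$, and put $M_L(p)=\operatorname{tr}(P_LD(p))/L$. Then $M_L(0)$ is the average of the first $L$ terms of $\zeta$, and $M_L(1)$ is the average of the last $L$.

**Lemma 4.4 (Transport).** We have $|dM_L/d\theta|\le\sqrt{m/L}\;|D(p)_{L-1,L}|$.

**Lemma 4.5 (Exchange).** For operators $X,X',Y,Y'$ on $V_m$, the Haar integral
$$\int_{SU(2)}\operatorname{tr}(XgYg^*)\operatorname{tr}(X'gY'g^*)\,dg$$
is unchanged when $Y$ and $Y'$ are exchanged.

**Lemma 4.6 (Doubling).** Let $2L\le m$. Suppose $|D(p)_{L-1,L}|$ and $|D(p)_{2L-1,2L}|$ are at most $T$ for all $p\le8L/m$. Then
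$$|M_L(0)-M_{2L}(0)|\lesssim T+e^{-L}\max_j|\zeta_j|.$$

### 4.3 Weighing with a Small Reserve

**Lemma 4.7.** There are absolute constants $R,k_0$ with the following property. Suppose that:

- $k\ge k_0$, and the $k$ false coins lie among $n\ge3k/2$ suspects;
- at least $Rn/k$ further coins are known to be genuine.

Then $O(\log k)$ quantum weighings find the false coins with bounded error.

### 4.4 Bounding One Scale

For the junta problem, take $c=q=0$, so that $\zeta=d$. Give the unit sphere the coordinates $z=(p,\alpha)$, with polar angle $\theta$ and longitude $\alpha$. The function
$$F(z)=\sum_jd_jb_j(p)=M_1(p)$$
equals $\Lambda$ at the north pole and $0$ at the south pole. Put $F_{\rm odd}(z)=(F(z)-F(-z))/2$. For $\lambda\in\{\frac12,1,2,4,\dots\}$, let
$$f_\lambda=(\kappa_{2\lambda}-\kappa_\lambda)*F_{\rm odd},$$
where $\kappa_\lambda$ is the low-pass kernel of Fact A.2.

**Lemma 4.8 (Finest Scale).** We have $\mathrm{Lip}(F)\lesssim(1/\gamma_1+\log k)\sqrt k$.

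**Lemma 4.9 (Other Scales).** There is an absolute $\varepsilon\in(0,\frac12)$ such that $\|f_\lambda\|_\infty\lesssim1/\gamma_j$ whenever $j\in[k]$ and $\varepsilon/2\le\lambda\sqrt{j/k}\le\varepsilon$.

### 4.5 Lower Bounding the Number of Queries

**Lemma 4.10.** Identifying $x\in\{\pm1\}^k$ takes $\Omega(\log k)$ quantum queries, even if a query may evaluate any linear threshold function of $x$.

**Lemma 4.11.** If $n\ge4k^2$, then $Q_n(h)\gtrsim1/\gamma_j$ for every $j\in[k]$.

## 5 Discussion

**Previous Approaches.** The algorithm of [INRT10] splits a large set at random and amplifies the event that the pans balance. When balance is possible, this event has probability about $k^{-1/2}$, which accounts for the cost $k^{1/4}$. In our terms, it passes from level $0$ to level $k$ in one move. The majority algorithm of [KNW26] uses an explicit dual adversary solution built from Krawtchouk polynomials at $p=1/2$.

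**Our Approach.** At level $j$, a state holds in superposition about $j$ false coins and about $jN/k$ genuine ones. These can fill a reference pan, against which we test a set containing about $j$ false coins. Lemma 4.6 shows that this multiplies the level by a constant at constant cost. An exact-half test cannot do the same, because its target count is fixed at $k/2$.

**Relation to [CSSZ25].** Lemma 3.7 plays the role of their coefficient extraction, and $\gamma_j^2$ is a version at level $j$ of their variance over supports. We use none of their estimates. In particular, their Gram matrix bound treats distinct majorities as uncorrelated, which fails for overlapping supports. Our matrices $K_j$ retain the dependence on the overlap.

## 6 Conclusion

The quantum counterfeit coin problem has query complexity $\Theta(\log k)$, and local variances determine the complexity of every symmetric junta within a logarithmic factor. It remains open to implement the weighing algorithm with few gates, and to find a formula that is tight up to constants for every $h$.

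## References

- [AM14] A. Ambainis, A. Montanaro. Quantum algorithms for search with wildcards and combinatorial group testing. arXiv:1210.1148.
- [Bel15] A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. *Computational Complexity*, 2015. arXiv:1311.6777.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.
- [BV97] E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.
- [CSSZ25] B. Chen, Z. Shi, Z. Song, J. Zhang. Provable failure of language models in learning majority Boolean logic via gradient descent. arXiv, April 2025.
- [DX13] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- [HLŠ07] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. STOC 2007.
- [INRT10] K. Iwama, H. Nishimura, R. Raymond, J. Teruyama. Quantum counterfeit coin problems. ISAAC 2010. arXiv:1009.0416.
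- [KNW26] A. Krivcenko, T. Nguyen, R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331.
- [KS25] J. Kim, T. Suzuki. Transformers provably solve parity efficiently with chain of thought. ICLR 2025.
- [LMR+11] T. Lee, R. Mittal, B. Reichardt, R. Špalek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
- [Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.
- [Sha18] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.
- [TS98] B. Terhal, J. Smolin. Single quantum querying of a database. arXiv:quant-ph/9705041.

# Appendix

**Roadmap.** Appendix A collects standard tools. Appendices B and C prove the statements of Sections 3 and 4. Appendix D proves a technical lemma about random walks on the sphere.

## A Facts and Probability Tools

**Fact A.1.**

1. Let $\varrho_L(p)=\frac{m+1}L\sum_{x<L}b_x^m(p)$. This is the density of a point chosen uniformly from the $L$ smallest of $m+1$ uniform points in $[0,1]$. Under it, $\mathbb E\,p\le L/m$, and so $\mathbb E\,\theta\le\pi\sqrt{L/m}$.
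2. By Stirling's formula, $b_y(p)\lesssim w(y)^{-1/2}$ for all $p$. Conversely, $b_y(p)\gtrsim w(x)^{-1/2}$ if $kp(1-p)\asymp w(x)$ and $|y-x|,|kp-x|\lesssim\sqrt{w(x)}$.
3. Let $Z$ be a sum of independent Bernoulli variables with variance $\sigma^2$, and let $u=|z-\mathbb EZ|$. Then
$$\Pr[Z=z]\lesssim(1+\sigma)^{-1}\exp\big(-\Omega(u^2/(1+\sigma^2+u))\big).$$

For item 3 with $\sigma<1$, use Bernstein's inequality. Otherwise split $Z$ into two sums of comparable variance. One must deviate by $u/2$, which Bernstein's inequality controls, and the other has atoms of size $O(1/\sigma)$.

On the sphere, $dz$ is normalized area and $\|f\|$ is the supremum norm. Let $T_\theta f(z)$ be the average of $f$ over the circle at distance $\theta$ from $z$. For a complex measure $\mu$ on $[0,\pi]$, put $\mu*f=\int T_\theta f\,d\mu(\theta)$.

These *radial* operators act as scalars on the spherical harmonics of each degree. They commute with each other and with rotations. They multiply supremum norms and Lipschitz constants by at most the total variation of $\mu$.

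Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

**Fact A.2 ([DX13, Section 2.6]).** For a power of two $\lambda\ge1/4$, let $\kappa_\lambda$ be the radial kernel that multiplies harmonics of degree $l$ by $\chi(l/\lambda)$. Then $|\kappa_\lambda(\theta)|\lesssim\lambda^2(1+\lambda\theta)^{-4}$. Consequently $\|\kappa_\lambda\|_1\lesssim1$ and $\|f-\kappa_\lambda*f\|\lesssim\mathrm{Lip}(f)/\lambda$.

Let $\mathcal X_\lambda$ be the space of real odd functions whose harmonics have degrees in $(\lambda,4\lambda)$. It contains $f_\lambda$. For $f\in\mathcal X_\lambda$,
$$\|f-T_\theta f\|\le\min\{4\lambda\theta,\,8\lambda^2\theta^2\}\|f\|,\qquad \|f\|\lesssim\mathrm{Lip}(f)/\lambda.\tag{1}$$
The first bound is Bernstein's inequality for trigonometric polynomials on great circles, where opposite directions cancel the linear term. The second follows from $\kappa_{\lambda/2}*f=0$.

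We also use the coherent states $|p,\alpha\rangle=\sum_y\sqrt{b_y(p)}\,e^{iy\alpha}|y\rangle\in V_k$. Up to phases, $SU(2)$ acts on them by rotating the sphere. They satisfy
$$(k+1)\int|z\rangle\langle z|\,dz=I,\qquad|\langle z|z'\rangle|=\cos^k\frac{\mathrm{dist}(z,z')}2\le e^{-k\,\mathrm{dist}(z,z')^2/8}.\tag{2}$$

## B Missing Proofs in Section 3

**Proof of Lemma 3.5.** Put $a_\omega=(\xi_Au_A(\omega))_A$ and $a'_\omega=(\xi_Av_A(\omega))_A$. The quantity to bound is $\sum_\omega a_\omega^*\Gamma a'_\omega$. For a good label we may replace $\Gamma$ by some $\Gamma\circ\Delta_S$, which has norm at most $1$. For a bad label we use $\|\Gamma\|=\Lambda$. Cauchy–Schwarz over each class of labels gives the claim. The estimate for bad labels, applied to all labels, gives $|d_j|\le\Lambda$. ∎

**Proof of Lemma 3.7.** Give each element outside $C$ a space with basis $|0\rangle,|1\rangle,|\mathsf g\rangle$, meaning unused, in $S$, and in $G$. Put
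$$v=\sqrt{1-q}\,\big(\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle\big)+\sqrt q\,|\mathsf g\rangle.$$
Then
$$\psi_A^x=\binom kc^{-1/2}\sum_{C\subseteq A,\,|C|=c}|C\rangle\otimes|x\rangle_{A\setminus C}\otimes v^{\otimes([n]\setminus A)}.$$

Decompose this vector according to $C$ and the set $T$ of factors orthogonal to $v$. The $(C,T)$ component vanishes unless $C\cup T\subseteq A$. Otherwise it does not depend on $A$, because $|x\rangle$ is symmetric.

Let $\Pi_i'$ project $(\mathbb C^3)^{\otimes m}$ onto the components with $|T|=i$. Each pair $(C,T)$ inside $A\cap B$ with $|T|=i$ contributes $\langle x|\Pi'_i|y\rangle/(\binom kc\binom mi)$ to the inner product. There are $\binom{|A\cap B|}{c+i}\binom{c+i}c$ such pairs. Hence
$$\langle\psi_A^x,\psi_B^y\rangle=\sum_i\langle x|\Pi_i'|y\rangle\,K_{c+i}(A,B).$$

Now $\Pi_i'=\mathsf{Coeff}_i[(tI+(1-t)vv^*)^{\otimes m}]$. Compress one factor to the span of $|0\rangle,|1\rangle$. The result has eigenvalue $1-q+qt$ on $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, and eigenvalue $t$ on the orthogonal vector. Therefore
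$$\langle x|\Pi_i'|y\rangle=\sum_j\mathsf{Coeff}_i\big[t^j(1-q+qt)^{m-j}\big]\,\Pi_j(p)_{xy}.$$
Apply $\mathcal L$ and use $m-j=k-(c+j)$. ∎

## C Missing Proofs in Section 4

### C.1 Main Theorems

**Proof of Theorem 4.1.**

*Lower bound.* Restrict $A$ to contain one coin from each of $k$ fixed pairs. Then $|S\cap A|-|T\cap A|$ is an affine function of $k$ bits, and two threshold queries decide whether it is zero. Apply Lemma 4.10.

*Upper bound.* For bounded $k$, use the $O(k^{1/4})$ algorithm of [INRT10]. For large $k$, set aside $\lceil RN/k\rceil\le N/4$ random coins. They are all genuine with probability at least
$$\big(1-\tfrac{4k}{3N}\big)^{\lceil RN/k\rceil}\ge e^{-3(R+1)}.$$
At least $3N/4>3k/2$ suspects remain, so Lemma 4.7 applies in that event. After $O(1)$ repetitions, we have a list of $O(1)$ candidate $k$-sets that contains $A$ with probability at least $2/3$.

Given distinct candidates $A_1,A_2$, weigh a coin of $A_1\setminus A_2$ against a coin outside $A_1\cup A_2$. Such a coin exists because $N>2k$. Discard $A_1$ if the pans balance, and $A_2$ otherwise. The true set is never discarded.

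*Removing the error.* Permute the coins uniformly at random, so that the success probability is the same for every $A$. A candidate can be checked deterministically with $O(\log k)$ weighings [INRT10, Section 2 and Appendix B]. As in that paper, exact amplitude amplification [BHMT02] then removes the error at a constant factor in cost. ∎

**Proof of Theorem 4.2.** The lower bound is Lemma 4.11. If $\varepsilon\sqrt k<1$, the upper bound follows from Lemma 4.8. Otherwise let $\lambda_0$ be the power of two in $(\varepsilon\sqrt k/2,\varepsilon\sqrt k]$. Since $\kappa_{1/2}*F_{\rm odd}=0$,
$$\Lambda/2\le\|F_{\rm odd}\|\le\|F_{\rm odd}-\kappa_{2\lambda_0}*F_{\rm odd}\|+\sum_{1/2\le\lambda\le\lambda_0}\|f_\lambda\|.$$
The first term is $O(1/\gamma_1+\log k)$ by Lemma 4.8 and Fact A.2. For $\lambda=\lambda_02^{-i}$, apply Lemma 4.9 with $j=4^i\le k$. The term $\log k$ is absorbed because every $\gamma_j\le1/2$. Fact 3.4 completes the proof. ∎

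**Proof of Corollary 4.3.** Suppose $h(x)$ differs from the value at a neighbor of $x$. Then $v_j(x)\gtrsim1/\lceil s_j(x)\rceil$, so
$$1/\gamma_j\lesssim\max\big\{\sqrt{j/w(x)},\ (w(x)/j)^{1/4}\big\}.$$
Summing two geometric series gives $Q_n(h)\lesssim\sqrt{k/w(x)}+w(x)^{1/4}$. This proves Part 3 and the upper bound in Part 2. For the threshold, $v_j(t)\asymp1$ for all $j$. Thus $1/\gamma_j\lesssim\max\{1,\sqrt{j/t}\}$, which gives the upper bound in Part 1.

For both functions, $h$ is constant on every window except those whose centers satisfy $w(x)\asymp t$. Hence $\gamma_k\lesssim\sqrt{t/k}$. For exact-$t$ we also get $\gamma_1\lesssim t^{-1/4}$. For the threshold, restricting to $k$ pairs and applying Lemma 4.10 gives $\Omega(\log k)$. ∎

### C.2 Moving Between Levels

**Proof of Lemma 4.4.** We have $U_\theta=e^{\theta J}$, where
$$J|x\rangle=\tfrac12\sqrt{(x+1)(m-x)}\,|x+1\rangle-\tfrac12\sqrt{x(m-x+1)}\,|x-1\rangle.$$
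Thus $\frac d{d\theta}\operatorname{tr}(P_LD)=\operatorname{tr}([P_L,J]D)$. The only nonzero entries of $[P_L,J]$ are at $(L-1,L)$ and $(L,L-1)$, and both equal $-\frac12\sqrt{L(m-L+1)}$. Divide by $L$. ∎

**Proof of Lemma 4.5.** The integral is $\operatorname{tr}((X\otimes X')Z)$, where
$$Z=\int(g\otimes g)(Y\otimes Y')(g\otimes g)^*dg.$$
Both $Z$ and the swap $W$ commute with every $g\otimes g$. By the Clebsch–Gordan rule, $V_m\otimes V_m$ is multiplicity-free, so its commutant is commutative. Hence $WZW=Z$, and $WZW$ is the same integral with $Y,Y'$ exchanged. ∎

**Proof of Lemma 4.6.** Every $g\in SU(2)$ is a rotation $U_\theta$ multiplied on both sides by diagonal unitaries. Under Haar measure, its parameter $p$ is uniform. Apply Lemma 4.5 with $X=D(0)$, $X'=|0\rangle\langle0|$, $Y=P_L/L$ and $Y'=P_{2L}/(2L)$. This gives
$$\int_0^1M_L\,\varrho_{2L}\,dp=\int_0^1M_{2L}\,\varrho_L\,dp.$$
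Under either density, Fact A.1 and the Chernoff bound give $\mathbb E\,\theta\lesssim\sqrt{L/m}$ and $\Pr[p>8L/m]\le e^{-L}$. On $p\le8L/m$, both $M_L$ and $M_{2L}$ are $T\sqrt{m/L}$-Lipschitz in $\theta$, by Lemma 4.4. The two sides therefore equal $M_L(0)$ and $M_{2L}(0)$, respectively, up to the claimed error. ∎

### C.3 Weighing with a Small Reserve

**Proof of Lemma 4.7.** Let $\Gamma$ be feasible for the problem with the reserve, and use Definition 3.6 on the $n$ suspects. We choose a large power of two $\ell_0$, then $R$, then $k_0$.

**Part 1: One weighing.** For $1\le L\le\min\{c+1,m\}$, we claim
$$|D(p)_{L-1,L}|\le1+\Lambda\beta,\qquad\beta=\exp\big((n-k)((1-q)p-q/2)\big).\tag{3}$$
Take $u=\psi^{L-1}$ and $v=\psi^L$. Call $(C,G,S)$ good if $|S|-L+1\le|G|$. For a good label, weigh $S$ against $L-1$ coins of $C$ together with $|S|-L+1$ coins of $G$. The pans balance on the support of $u$ and tilt on the support of $v$.

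A bad label in either support has $|S\setminus A|\ge|G|$. By Markov's inequality, this has probability at most
$$\mathbb E\,2^{|S\setminus A|-|G|}=(1+(1-q)p-q/2)^{n-k}\le\beta.$$
Lemmas 3.5 and 3.7 give (3).

**Part 2: Comparing $d^{(q)}$ with $d$.** Let $\bar d[y,y')$ be the average of $d_{\lfloor t\rfloor}$ over real $t\in[y,y')$. The function $\Phi(u)=\int_{k+1-u}^{k+1}d_{\lfloor t\rfloor}dt$ is $\Lambda$-Lipschitz. For $q\le3/4$ and integers $0\le U\le k+1$,
$$\sum_{u<U}d^{(q)}_{k-u}=\frac{\mathbb E\,\Phi(\mathrm{Bin}(U,1-q))}{1-q}=\frac{\Phi((1-q)U)}{1-q}+O(\Lambda\sqrt{qk}).$$
The first step is induction on $U$, using $\Phi(u+1)-\Phi(u)=d_{k-u}$. The second uses the binomial variance. Put $t_q(a)=q(k+1)+(1-q)a$. Subtracting two such identities gives
$$\frac1{b-a}\sum_{a\le i<b}d_i^{(q)}=\bar d[t_q(a),t_q(b))+O\Big(\frac{\Lambda\sqrt{qk}}{b-a}\Big).\tag{4}$$

**Part 3: The first levels.** Take $c=q=0$ and $p=1/k$. Let $u=\psi^0$, and let $v$ be any unit combination of the $\psi^x$ with $x\ge1$. When $|S|\le Rn/k$, weigh $S$ against reserve coins. The remaining labels have mass at most $1/R$ under $u$, by Markov's inequality. Lemma 3.5 gives
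$$\operatorname{Var}\big(d_{\mathrm{Bin}(k,1/k)}\big)=\sum_{x\ge1}|D(p)_{0x}|^2\le(1+\Lambda R^{-1/2})^2.$$
Each $j\le2^{11}\ell_0$ has binomial probability bounded below in terms of $\ell_0$. For these $j$, we get $|d_j-d_0|\le C_{\ell_0}(1+\Lambda R^{-1/2})$, where $C_{\ell_0}$ depends only on $\ell_0$.

**Part 4: Reaching level $0.8k$.** Let $\ell$ be a power of two, and suppose $2^{10}\ell\le y\le2^{11}\ell$ and $y\le0.81k$. Choose
$$q=\frac y{2(k+1)},\qquad c=\Big\lceil\frac y{2(1-q)}\Big\rceil,\qquad L=\Big\lceil\frac\ell{1-q}\Big\rceil.$$
Then $q\le0.405$, $m\ge k/4$, $L\le2\ell$ and $2L\le\min\{c,m\}$. Also $8L/m\le64\ell/k\le q/4$. So for $p\le8L/m$, inequality (3) holds at $L$ and at $2L$, with $\beta\le e^{-qk/8}\le e^{-\ell}$.

Apply Lemma 4.6 and then (4). Since $t_q(c)=y+O(1)$, $(1-q)L=\ell+O(1)$ and $qk\lesssim\ell$, we obtain
$$|\bar d[y,y+\ell)-\bar d[y,y+2\ell)|\lesssim1+\Lambda\ell^{-1/2}.$$
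The difference between $\bar d[y,y+\ell)$ and $\bar d[y+\ell,y+2\ell)$ is exactly twice this one. At this cost we may therefore double the interval or shift it by its own length.

Start with $\ell=\ell_0$ and $y=2^{10}\ell_0$. Shift until $y=2^{11}\ell$, double $\ell$, and repeat. Stop when $y$ first reaches $0.8k$. At that point $y\le0.81k$ and $\ell\asymp k$. Each length is used $O(1)$ times, so the total change is $O(\log k+\Lambda\ell_0^{-1/2})$.

**Part 5: Reaching level $k$.** Fix $q=3/4$. Now (3) holds for every $p$ with $\beta\le e^{-k/16}$. Let $E_L$ be the average of the last $L$ terms of $d^{(q)}$.

Take $c=4y-3(k+1)$ and $L=4\ell\le\min\{c,m\}$. By (4), $M_L(0)=\bar d[y,y+\ell)+O(\Lambda k^{-1/2})$. By Lemma 4.4 and $L\asymp k$, this is within $O(1+\Lambda\beta)$ of $M_L(1)=E_L$.

For $L'=L/2,L/4,\dots,1$, take $m=2L'-1$ and $c=k-m$. Lemma 4.4 compares the two halves of the last $2L'$ terms, and gives $|E_{2L'}-E_{L'}|\lesssim1+\Lambda\beta$. Finally, $E_1=d_k=0$.

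**Part 6: The final bound.** Since $d_0=\Lambda$, Parts 3–5 give
$$\Lambda\le C_{\ell_0}(1+\Lambda R^{-1/2})+O(\log k)+\Lambda\cdot O\big(\ell_0^{-1/2}+k^{-1/2}\big).$$
Choose $\ell_0,R,k_0$ in that order so that the coefficient of $\Lambda$ on the right is at most $1/2$. Then $\Lambda=O(\log k)$, and Fact 3.4 applies. ∎

### C.4 Bounding One Scale

**Proof of Lemma 4.8.** Put $T_0=1/\gamma_1+\log k$. We first show that $O(T_0)$ queries decide, with bounded error, whether a given set $T$ meets $A$.

Let $x$ attain $\gamma_1$. Sample a query by including each element with probability $(x+1)/(k+2)$. By Fact A.1, each answer has probability $\gtrsim\gamma_1^2$. Amplitude amplification therefore finds sets $S_0,S_1$ with different answers in $O(1/\gamma_1)$ queries.

Hash $[n]$ randomly into $100k^2$ buckets. With probability at least $0.99$, no bucket contains two elements of $A$. Pass from $S_0$ to $S_0\cup S_1$ and then to $S_1$, changing one bucket at a time. Binary search along this path uses $O(\log k)$ queries. It finds $S\subset S'$ with different answers and $|S'\cap A|=|S\cap A|+1$.

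For each $0\le i\le\lceil\log_2k\rceil$, draw $O(1)$ subsets $T'\subseteq T$ at rate $2^{-i}$. Compare the answer on $S\cup T'$ with that on $S$, and the answer on $S'\setminus T'$ with that on $S'$. If $T\cap A=\emptyset$, nothing changes. Otherwise, at some rate $T'$ contains exactly one element of $A$ with constant probability. That element lies outside $S$ or inside $S'$, so an answer changes.

Let $\Delta^T$ mark the pairs separated by the predicate $T\cap A=\emptyset$. Taking the entrywise product with $\Delta^T$ keeps two off-diagonal blocks, and so does not increase norms. Thus $\Gamma\circ\Delta^T$ is feasible for computing this predicate, and Fact 3.4 gives $\|\Gamma\circ\Delta^T\|\lesssim T_0$. After rescaling $\Gamma$, Lemmas 3.5 and 3.7 give $|D(p)_{01}|\lesssim T_0$. Apply Lemma 4.4 with $L=1$. ∎

**Proof of Lemma 4.9.** Write $f=f_\lambda$ and $\gamma=\gamma_j$. Implied constants in this proof do not depend on $\varepsilon$.

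**Part 1: From queries to convolutions.** Let $u,v\in V_k$ be supported on opposite level sets of $h$. Lemmas 3.5 and 3.7, with no bad labels, give $|\langle u|D(p)|v\rangle|\le\|u\|\|v\|$. Diagonal unitaries preserve supports. Hence the same bound holds with $gD(0)g^*$ in place of $D(p)$, for every $g\in SU(2)$.

Fix a base point $z_0$. For an operator $Y$, let $\sigma_Y$ be the image of the measure $(k+1)\langle z|Y|z\rangle\,dz$ under $z\mapsto\mathrm{dist}(z,z_0)$. Its total mass is $\operatorname{tr}Y$. We claim
$$(\sigma_Y*F)(z_1)=(k+1)\int\operatorname{tr}(D(0)gYg^*)\,|\langle z_1|g|z_0\rangle|^2\,dg.\tag{5}$$
By Lemma 4.5, the right side equals $(k+1)\int F(gz_0)\langle g^{-1}z_1|Y|g^{-1}z_1\rangle\,dg$. Given $g^{-1}z_1=z$, the point $gz_0$ is uniform on the circle of radius $\mathrm{dist}(z,z_0)$ about $z_1$. This proves (5).

By (2), the weight $(k+1)|\langle z_1|g|z_0\rangle|^2dg$ is a probability measure. Also, $f$ is obtained from $F$ by a radial operator of bounded total variation. Therefore
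$$\|\sigma_{|v\rangle\langle u|}*f\|\lesssim\|u\|\|v\|.\tag{6}$$

Let $x$ attain $\gamma$. Complementing all queries if necessary, assume $x\le k/2$. Put $w=x+1$, $s=s_j(x)$, $I=I_j(x)$ and $r=\sqrt{w/k}$. Then $\varepsilon s/2\le\lambda r\le\varepsilon s$. Let $a_0$ be a small absolute constant.

**Part 2: The case $\lambda r\le a_0$.** The window $I$ contains a jump $h(L-1)\ne h(L)$, with $L\asymp w$. Let $z_0$ be the north pole and $\mu=\sigma_{P_L/L}$. Under $\mu$, the variable $p$ has density $\varrho_L$, so $\mathbb E\,\theta\lesssim r$. For small $a_0$, (1) gives $\|f-\mu*f\|\le\|f\|/2$.

By (5), $\mu*F$ is a radial average of $M_L$. The function $M_L$ is $O(1/r)$-Lipschitz by Lemma 4.4, and hence so is $\mu*f$. The second bound in (1) yields
$$\|f\|\le2\|\mu*f\|\lesssim\frac1{\lambda r}\lesssim\frac1{\varepsilon s}\le\frac1{\varepsilon\gamma}.$$

**Part 3: Two measures for the case $\lambda r>a_0$.** Now $\sqrt w\ge s\ge a_0/\varepsilon$, which is large. Let $J$ be the interval of radius $2\lceil s\rceil$ about $x$. For $y\in J$, we have $w(y)\asymp w$, $s_j(y)\ge1$ and $v_j(y)\le\gamma^2$.

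Some level set $E$ of $h|_J$ has $|E|\lesssim\gamma^2s$. This is trivial unless $\gamma$ is small. If it is small, each window centered in $J$ has minority fraction at most $2\gamma^2$. Neighboring windows then have the same majority value, and $O(1)$ of them cover $J$. In the other direction, both values of $h$ occur at least $\gamma^2|I|$ times in $I$.

Put $p_0=x/k$ and $z_0=(p_0,0)$, and define
$$\omega(y)=\chi\big((y-x)/\lceil s\rceil\big),\qquad\varphi(y)=\omega(y)\sqrt{b_y(p_0)},\qquad u=\mathbf 1_E\,\varphi.$$
By Fact A.1, $\|\varphi\|^2\asymp s/\sqrt w$ and $\|u\|^2\asymp\gamma^2s/\sqrt w$. Set
$$\mu=\sigma_{|u\rangle\langle u|}/\|u\|^2,\qquad\nu=\sigma_{|\varphi\rangle\langle u|}/\|u\|^2.$$
Both have mass $1$, and $\mu$ is a probability measure. Applying (6) with $v=\varphi-u$ gives
$$\|\nu*f-\mu*f\|\lesssim1/\gamma.\tag{7}$$

**Part 4: $\nu$ takes short steps.** Write $\omega(y)=\int_{-\pi}^\pi\widehat\omega(\alpha)e^{iy\alpha}d\alpha$. Smoothness of $\chi$ gives $|\widehat\omega(\alpha)|\lesssim s(1+s|\alpha|)^{-4}$. We have $\varphi=\int\widehat\omega(\alpha)|p_0,\alpha\rangle\,d\alpha$, and $(p_0,\alpha)$ lies within distance $O(r|\alpha|)$ of $z_0$. By (2),
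$$(k+1)\int|\langle z|\varphi\rangle|\,\mathrm{dist}(z,z_0)^2dz\lesssim\int|\widehat\omega(\alpha)|\Big(r^2\alpha^2+\frac1k\Big)d\alpha\lesssim\frac jk.$$
Fact A.1 also gives $|\langle u|z\rangle|\lesssim|E|/\sqrt w\lesssim\|u\|^2$ for every $z$. Thus $\int\theta^2d|\nu|\lesssim j/k\le\varepsilon^2/\lambda^2$, and (1) gives
$$\|f-\nu*f\|\lesssim\varepsilon^2\|f\|.\tag{8}$$

**Part 5: $\mu$ sometimes takes long steps.** Let $\beta=a_1/(\lambda r)$, where $a_1$ is an absolute constant much smaller than $a_0$. Fix $p$ with $|kp-x|\le\sqrt w$, and put $U(y)=\sqrt w\,u(y)\sqrt{b_y(p)}$, extended by zero to $\mathbb Z$. This sequence is bounded. It vanishes on $I\setminus E$, and is at least an absolute constant $c_0>0$ on $I\cap E$.

Let $\widehat U(\alpha)=\sum_yU(y)e^{-iy\alpha}$, and let $U'$ have Fourier transform $\chi(\alpha/\beta)\widehat U(\alpha)$. The differences of the corresponding convolution kernel have $\ell_1$ norm $O(\beta)$. Hence $|U'(y+1)-U'(y)|\lesssim\beta$. There are two possibilities.

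- If $U'\le2c_0/3$ throughout $I$, or $U'\ge c_0/3$ throughout $I$, then $\|U-U'\|_2^2\gtrsim\gamma^2s$.
- Otherwise $U'$ crosses $[c_0/3,2c_0/3]$ inside $I$. This takes $\gtrsim1/\beta\gtrsim\varepsilon s$ steps, and $|U-U'|\ge c_0/3$ at each of them.

In both cases, Parseval's identity gives $\int_{|\alpha|\ge\beta}|\widehat U|^2d\alpha\gtrsim\varepsilon\gamma^2s$.

Now $|\langle p,\alpha|u\rangle|^2=|\widehat U(\alpha)|^2/w$. Integrating over the allowed $p$ gives
$$(k+1)\int_{|\alpha|\ge\beta}|\langle z|u\rangle|^2dz\gtrsim\varepsilon\gamma^2s/\sqrt w\asymp\varepsilon\|u\|^2.$$
The polar angle of $z_0$ has sine $\asymp r$. So every point with $|\alpha|\ge\beta$ is at distance $\gtrsim r\beta=a_1/\lambda$ from $z_0$. Hence $\mu([a/\lambda,\pi])\gtrsim\varepsilon$ for an absolute $a\in(0,1]$.

**Part 6: The final bound.** Lemma D.1, (7) and (8) give
$$\varepsilon\|f\|\lesssim\|f-\mu*f\|\lesssim1/\gamma+\varepsilon^2\|f\|.$$
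Fix $\varepsilon$ small enough to absorb the last term. ∎

### C.5 Lower Bounds

**Proof of Lemma 4.10.** Work in $L^2(\{\pm1\}^k)$. Let $Q_a$ project onto the Fourier degrees $j$ with $\lfloor\log_2(j+1)\rfloor=a$. Let $H$ be a $\pm1$-valued threshold function, acting by multiplication. We claim
$$\|Q_bHQ_a\|\lesssim2^{-|b-a|/6}.\tag{9}$$

By symmetry, assume $b>a$, and let $\varphi=Q_a\varphi$ be a real unit vector. Let $B$ contain each coordinate independently with probability $t=2^{-b}$, and let $x^B$ be $x$ with $B$ flipped. Degree $j$ contributes to $\mathbb E|\psi(x)-\psi(x^B)|^2$ with weight $2(1-(1-2t)^j)$. This weight is at least $1$ on the range of $Q_b$ and is $O(2^{a-b})$ on the range of $Q_a$. Taking $\psi=H\varphi$ and using the triangle inequality gives
$$\|Q_bH\varphi\|^2\lesssim2^{a-b}+\mathbb E\big[\varphi(x)^2\,\mathbf 1[H(x)\ne H(x^B)]\big].$$

Put $r=\lfloor2^{2(b-a)/3}\rfloor\le1/t$. Draw disjoint buckets $B_1,\dots,B_r$, each distributed as $B$. The last expectation equals $\mathbb E[\varphi^2g]$, where $g(x)=r^{-1}\sum_i\mathbf 1[H(x)\ne H(x^{B_i})]$.

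On an orbit of the bucket flips, $H$ is a threshold function of $r$ bits. Its total influence is at most $\sqrt r$, so $g$ has orbit average at most $r^{-1/2}$. Let $\bar\varphi$ be the orbit average of $\varphi$. A character that misses all buckets is unchanged by this averaging, so $\mathbb E\|\varphi-\bar\varphi\|^2\le rt\,2^{a+1}$. Hence
$$\mathbb E[\varphi^2g]\le2r^{-1/2}+2rt\,2^{a+1}\lesssim2^{-(b-a)/3},$$
which proves (9).

Let $W=\sum_aaQ_a$. Grouping blocks by $b-a$ gives $\|[W,H]\|\lesssim\sum_{l\ge1}l\,2^{-l/6}\lesssim1$. All diagonal entries of $W$ equal
$$W_0=\mathbb E\lfloor\log_2(1+\mathrm{Bin}(k,\tfrac12))\rfloor\gtrsim\log k.$$
So $\Gamma=W-W_0I$ is an adversary matrix, and the constant function shows $\|\Gamma\|\ge W_0$. Finally, $\Gamma\circ\Delta_H=(W-HWH)/2$ has norm $O(1)$. ∎

**Proof of Lemma 4.11.** Write $\gamma=\gamma_j$, $s_x=s_j(x)$ and $\tau=1/(4j)$. We may assume that $\gamma$ is below a small absolute constant.

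**Part 1: The adversary matrix.** Let $M$ be the symmetric Markov matrix on $[n]^k$ that resamples each coordinate independently with probability $\tau$. Let $\Gamma$ keep the entries of $M$ between injective tuples with different images. Since $n\ge4k^2$, we know that $2k$ uniform samples are distinct with probability at least $1/2$. Testing on the uniform vector gives $\|\Gamma\|\ge(1-e^{-1/4})/2$.

Fix a query $S$ of density $p\in(0,1)$. The number of coordinates in $S$ is a reversible chain $P$, which moves from $x$ to
$$x-\mathrm{Bin}(x,\tau(1-p))+\mathrm{Bin}(k-x,\tau p).$$
Entrywise, $0\le\Gamma\circ\Delta_S\le M\circ\Delta_S$, where counts are taken with multiplicity. By symmetry, $M\circ\Delta_S$ has a Perron vector that depends only on the count. It therefore suffices to show that
$$K(x,y)=\sqrt{P(x,y)P(y,x)}\ \mathbf 1[h(x)\ne h(y)]$$
has norm $O(\gamma)$. Let $y=x+r$ with $r\ge1$, and put $s=\min\{s_x,s_y\}$.

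**Part 2: Entries with $s<1$.** By reflection, assume $x+y\le k$, so that $s^2=(x+1)/j$. Then
$$P(y,x)\le\binom yr\tau^r\le(\tau(x+1))^r,$$
and so $K(x,y)\le s2^{-r}$. If $K(x,y)\neq0$, then $h(z)\ne h(z+1)$ for some $z\in[x,y)$. Since $s\le s_z\le\sqrt{1+r}$, the window at $z$ gives $\gamma^2\gtrsim s^2/\sqrt{1+r}$. Thus $K(x,y)\lesssim\gamma\,r2^{-r}$, and these entries have row sums $O(\gamma)$.

**Part 3: Entries with $s\ge1$.** A step from $x$ has mean $\delta_x=\tau(kp-x)$. Its variance lies between $\frac34\tau\min\{x,k-x\}$ and $2\tau\min\{x,k-x\}+|\delta_x|$.

Put $u=\max\{|r-\delta_x|,|r+\delta_y|\}$. Since $\delta_y=\delta_x-\tau r$, we have $u\ge7r/8$ and $|\delta_x|,|\delta_y|\lesssim u$. So the variances $\sigma^2$ of the steps from $x$ and from $y$ both satisfy $s^2\lesssim1+\sigma^2\lesssim s^2+u$. One of the two transitions deviates from its mean by $u$. Applying Fact A.1 to both gives
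$$K(x,y)\lesssim s^{-1}e^{-\Omega(r/s)}\lesssim s_x^{-1}e^{-\Omega(r/s_x)},$$
where the second step uses $s\le s_x\le s+\sqrt r$. The same bound holds with $s_y$.

Let $Z$ be the interval $\{x:s_x\ge1\}$. Windows centered in $Z$ have minority fraction at most $2\gamma^2$. Neighboring windows overlap in a constant fraction of their points, so all have the same majority value. Let $E\subseteq Z$ be the set where $h$ takes the other value.

For $x\in Z$ and $R\ge s_x$, cover $Z\cap[x-R,x+R]$ by windows centered in it, with no point covered more than twice. Their total length is $O(R)$, so $|E\cap[x-R,x+R]|\lesssim\gamma^2R$. It follows that
$$\sum_{y\in Z}K(x,y)\lesssim1,\qquad\sum_{y\in E}K(x,y)\lesssim\gamma^2.$$
The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Hence the block $E\times(Z\setminus E)$ has norm $O(\gamma)$. Together with Part 2, this gives $\|K\|\lesssim\gamma$. ∎

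## D A Gap for Random Walks on the Sphere

**Lemma D.1.** Let $a\in(0,1]$, and let $\lambda\ge1/2$ be a power of two. Let $\mu$ be a probability measure on $[0,\pi]$ with $\eta=\mu([a/\lambda,\pi])>0$. Then every $f\in\mathcal X_\lambda$ satisfies
$$\eta\|f\|\le C_a\|f-\mu*f\|,$$
where $C_a$ depends only on $a$.

**Proof.** Identify measures with their operators on $\mathcal X_\lambda$. Probability measures are contractions. Put $\rho=a/(32\lambda)$, and let $H$ average over caps of radius $\rho$.

**Part 1: A power of $H$ contracts.** By Fact A.2, there is an absolute $K$ such that $|\kappa_{\lambda/2}|$ has integral at most $1/4$ outside radius $K/\lambda$. Let $i=\lceil96K/a\rceil$.

Two points within distance $K/\lambda$ are joined by a chain of $i$ steps of length at most $\rho/3$. Requiring the walk to stay within $\rho/3$ of this chain shows that the kernel of $H^i$ is $\Omega_a(\lambda^2)$ within radius $K/\lambda$.

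For a small $b=b(a)>0$, the kernel $H^i-b\kappa_{\lambda/2}$ is therefore nonnegative within that radius. Its integral is $1-b$, and its negative part has integral at most $b/4$. So its $L^1$ norm is at most $1-b/2$. Since $\kappa_{\lambda/2}$ annihilates $\mathcal X_\lambda$, we get $\|H^i\|\le1-b/2$.

**Part 2: The long steps contract.** Let $\bar\mu$ be $\mu$ conditioned on $[a/\lambda,\pi]$. We claim that
$$e^{\bar\mu-I}=e^{-1}\sum_l\bar\mu^l/l!$$
has norm at most $1-c_a$, for some $c_a>0$ depending only on $a$.

*Case 1: $\bar\mu((\pi-2\rho,\pi])\ge1/2$.* For $\theta$ in this interval, oddness and (1) give
$$\|f+T_\theta f\|=\|f-T_{\pi-\theta}f\|\le\|f\|/4.$$
Thus $\|I+\bar\mu\|\le9/8$, which proves the claim.

*Case 2: $\bar\mu([2\rho,\pi-2\rho])\ge1/2$.* For $\theta_1,\theta_2$ in this interval, $T_{\theta_1}T_{\theta_2}$ moves a distance $\vartheta$ satisfying
$$\cos\vartheta=\cos\theta_1\cos\theta_2+\sin\theta_1\sin\theta_2\cos\alpha,$$
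with $\alpha$ uniform. Area is uniform in $\cos\vartheta$. So this law dominates $2/\pi$ times the uniform distribution on a band of angular width at least $4\rho$.

By concavity of sine, the middle half of the band has at least half its area. Applying $H$ to the uniform distribution on the middle half gives a distribution on the band with at most twice the uniform density. Averaging over $\theta_1,\theta_2$, we obtain
$$\bar\mu^2=\tfrac1{4\pi}HB+\big(1-\tfrac1{4\pi}\big)B'$$
for radial probability kernels $B,B'$. These commute with $H$. Part 1 now gives $\|\bar\mu^{2i}\|\le1-(4\pi)^{-i}b/2$, which proves the claim.

**Part 3: The final bound.** Write $\mu=\eta\bar\mu+(1-\eta)\mu'$, with $\mu'$ a probability measure. Then
$$e^{(\mu-I)/\eta}=e^{\bar\mu-I}\,e^{(1-\eta)(\mu'-I)/\eta}$$
has norm at most $1-c_a$. Integrating the contraction semigroup $e^{t(\mu-I)}$ over $0\le t\le1/\eta$ gives
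$$c_a\|f\|\le\|f-e^{(\mu-I)/\eta}f\|\le\eta^{-1}\|f-\mu*f\|.\qquad∎$$
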